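# A SHORT CONVERGENCE PROOF FOR LABEL-VOCABULARY-FREE BLACK-BOX PROMPT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

LEAP learns a discrete prompt and an output mapping matrix for a black-box language model by alternating a policy gradient step with a proximal step. Its main theorem bounds the average squared gradient along a run. We give a short, self-contained proof of this bound, in expectation, with the original step sizes and smaller noise constants. The policy gradient is treated as a sample covariance, and the proximal step is analyzed through one quadratic model. One qualification is needed. The original statement includes the premise that the sampling variance from $I_\alpha$ prompts decays as $I_\alpha^{-2}$, and this is false in general. We prove the original inequality for every $I_\alpha$ with that premise, and without it for $I_\alpha\le nN^2$, where $n$ is the prompt length and $N$ the prompt vocabulary size. A bound with $I_\alpha^{-1}$ holds for every $I_\alpha$ and preserves the $\mathcal O(\epsilon^{-4})$ complexity. For clipped iterates, we show that this exponent cannot be improved.

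## 1 INTRODUCTION

A language model served through an interface reveals output probabilities but no gradients. A discrete prompt can still be trained by sampling its tokens and applying a policy gradient method (Diao et al., 2023). The paper *Overcoming Missing Label Vocabulary in Black-Box Discrete Prompt Learning* (Anonymous, n.d.), which we call the source, extends this approach to tasks without label words. Its algorithm, LEAP, also learns a matrix that turns token probabilities into class scores.

The source's convergence proof is long. It computes two Hessians entry by entry and expands the policy gradient into leave-one-out sums. It then treats the proximal step by a seven-stage estimate that imports three outside results. This leads to our question: **how little is needed to prove that LEAP converges?**

Our contributions are as follows.

- We give a proof in four short lemmas. It uses Taylor's formula, the Jensen and Cauchy–Schwarz inequalities, and strong convexity. It uses no lemma of the source.
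- We account for the use of one mini-batch in both updates. The source's proof overlooks this dependence.
- We correct the prompt-sampling variance and give a counterexample to the $I_\alpha^{-2}$ rate. Remark 2 states exactly which cases of the original inequality are proved, which fail, and which we leave undecided.

## 2 RELATED WORK

### 2.1 Policy Gradient Estimators

LEAP uses REINFORCE with a leave-one-out baseline (Williams, 1992; Kool et al., 2019). Zhou et al. (2026) analyze this estimator as a U-statistic in the sense of Hoeffding (1948). Lemma 2 uses that representation and Hoeffding's count of overlapping pairs.

Mei et al. (2020) prove a dimension-free smoothness bound for a single softmax. For product distributions, the source and Li et al. (2026) bound the Hessian entrywise, which costs a factor of the dimension. Lemma 1 avoids this cost by using the independence of the tokens.

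### 2.2 Stochastic Proximal Methods

The descent-and-telescoping scheme is that of Ghadimi & Lan (2013). Comparing a noisy proximal step with the exact one is also standard (Reddi et al., 2016; Li & Li, 2018; Driggs et al., 2020). The closest short argument we know is inequality (6) of Driggs et al. It uses the gradient mapping at half the step size and gives descent for $\eta<1/(4L)$, whereas the source allows $\eta<1/L$.

Lemma 4 compares the two steps through the minimum of the quadratic model. This minimum is the forward–backward envelope of Patrinos & Bemporad (2013), and it is also used by Karimi et al. (2016). We claim no novelty for the device.

Xu & Yin (2015) point out that stochastic partial gradients can be biased in sequential block updates. Our treatment of the shared mini-batch uses a likelihood-ratio argument familiar from differential privacy (Dwork et al., 2015).

## 3 METHODOLOGY

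We first describe the objective and then the two updates.

### 3.1 Overall Framework

**Notations.** Matrices carry the Frobenius inner product and norm, and $\|\cdot\|_1$ is the entrywise $\ell_1$-norm. A prompt is a tuple $\Phi=(j_1,\dots,j_n)\in\{1,\dots,N\}^n$, with $N\ge2$.

**Prompt distribution.** Fix a temperature $\tau>0$ and Gumbel offsets $\gamma_{i,j}\in\mathbb R$. As in the source's analysis, the offsets are held constant. For a positive matrix $\alpha\in\mathbb R^{n\times N}$, the Gumbel-Softmax distribution is

$$P_\alpha(\Phi)\propto e^{W_\alpha(\Phi)},\qquad W_\alpha(\Phi)=\frac1\tau\sum_{i=1}^n\left(\log\alpha_{i,j_i}+\gamma_{i,j_i}\right).$$

Its tokens are independent. With $s(\Phi)=\nabla_\alpha W_\alpha(\Phi)$, differentiation gives

$$\nabla_\alpha\log P_\alpha=s-\mathbb E_{P_\alpha}s.\tag{1}$$

Row $i$ of $s(\Phi)$ has one nonzero entry, namely $1/(\tau\alpha_{i,j_i})$.

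**Objective.** For example $k$ of the dataset $\mathcal D$, let $A_k(\Phi)\in\mathbb R^{D\times C}$ contain the model's output probability vector in the column of the true class, and zeros elsewhere. Thus $\|A_k(\Phi)\|\le1$. The cross-entropy loss of a mapping matrix $M$, and its mean over prompts, are

$$\ell_k(\Phi,M)=-\log\langle A_k(\Phi),M\rangle,\qquad f_k(\alpha,M)=\mathbb E_{\Phi\sim P_\alpha}\ell_k(\Phi,M).$$

A subscript $\mathcal B$ or $\mathcal D$ denotes an average over that collection of examples. The objective is $F=f_{\mathcal D}+r$, where $r(M)=\lambda\|M\|_1$ and $\lambda\ge0$.

### 3.2 Algorithmic Pipeline of LEAP

Round $t$ draws a mini-batch $\mathcal B$ of $B$ independent uniform examples and performs two updates.

**Update $\alpha$.** Draw $I_\alpha\ge2$ independent prompts $\Phi^a\sim P_{\alpha_t}$. Let $\bar\ell$ be the mean of their losses $\ell_{\mathcal B}(\Phi^a,M_t)$, and set

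$$\hat\nabla_t=\frac1{I_\alpha-1}\sum_{a=1}^{I_\alpha}\left(\ell_{\mathcal B}(\Phi^a,M_t)-\bar\ell\right)\nabla_\alpha\log P_{\alpha_t}(\Phi^a),\qquad \alpha_{t+1}=\alpha_t-\eta_\alpha\hat\nabla_t.$$

**Update $M$.** Let $\tilde\nabla_t$ be the mean of $\nabla_M\ell_{\mathcal B}(\Phi,M_t)$ over $I_M$ fresh independent prompts from $P_{\alpha_{t+1}}$, and set

$$M_{t+1}=\operatorname{prox}_{\eta_Mr}\left[M_t-\eta_M\tilde\nabla_t\right],\qquad \operatorname{prox}_{\eta r}[x]=\arg\min_y\left\{\frac{\|y-x\|^2}{2\eta}+r(y)\right\}.$$

The gradient mapping and the convergence criterion are

$$g_t=\frac1{\eta_M}\left(M_t-\operatorname{prox}_{\eta_Mr}\left[M_t-\eta_M\nabla_Mf_{\mathcal D}(\alpha_{t+1},M_t)\right]\right),$$

$$R_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\left[\|\nabla_\alpha f_{\mathcal D}(\alpha_t,M_t)\|^2+\|g_t\|^2\right].$$

## 4 CONVERGENCE ANALYSIS

### 4.1 Assumption

For $\beta,\xi>0$, define the convex region

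$$\Omega=\{(\alpha,M):\ \alpha_{i,j}\ge\beta\ \text{ and }\ \langle A_k(\Phi),M\rangle\ge\xi\ \text{ for all }i,j,k,\Phi\}.$$

**Assumption 1** (Variance over examples)**.** For uniform $k$, every row index $i$, and every point of $\Omega$,

$$\mathbb E_k\|\nabla_{\alpha_i}f_k-\nabla_{\alpha_i}f_{\mathcal D}\|^2\le\sigma_\alpha^2,\qquad \mathbb E_k\|\nabla_Mf_k-\nabla_Mf_{\mathcal D}\|^2\le\sigma_M^2.$$

**Assumption 2** (Initial gap)**.** $F(\alpha_0,M_0)-\inf_\Omega F\le\Delta<\infty$.

**Assumption 3** (Bounded loss)**.** $|\ell_k(\Phi,M_t)|\le U$ for all $k$, $\Phi$ and $t<T$.

We keep the source's constants:

$$L_\alpha=\frac{nUN(\tau+1)}{\tau^2\beta^2},\qquad L_M=\frac1{\xi^2},\qquad \tilde\sigma_\alpha^2=\frac{8U^2N}{\tau^2\beta^2},\qquad\tilde\sigma_M^2=\frac4{\xi^2}.$$

Let $\eta_{\min}$ and $\eta_{\max}$ be the smaller and larger step size, and let $q_\eta=\eta_{\max}/\eta_{\min}$.

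### 4.2 Convergence Analysis of LEAP

Let $v$ be the least constant that bounds, in every round, the variance of each row of $\hat\nabla_t$ given the past and the mini-batch.

**Theorem 1** (Convergence of LEAP)**.** *Let Assumptions 1–3 hold, let the iterates lie in $\Omega$ for $0\le t\le T$, and take $0<\eta_\alpha<1/L_\alpha$ and $0<\eta_M<1/L_M$. Then $v\le\tilde\sigma_\alpha^2/(NI_\alpha)$ and*

$$R_T\le\frac{2\Delta}{T\eta_{\min}}+q_\eta\left(\frac{2v}{N}+\frac{\tilde\sigma_M^2}{4I_M}+\frac{2\sigma_\alpha^2/N+3\sigma_M^2}{B}\right).\tag{2}$$

*In particular, the inequality of the source's Theorem 1,*

$$R_T\le\frac{2\Delta}{T\eta_{\min}}+\frac{2nq_\eta\tilde\sigma_\alpha^2}{I_\alpha^2}+\frac{4q_\eta\tilde\sigma_M^2}{I_M}+\frac{2nq_\eta\sigma_\alpha^2+4q_\eta\sigma_M^2}{B},\tag{3}$$

*holds in each of the following cases:*

*(a) $I_\alpha$ is arbitrary and the source's variance premise $v\le\tilde\sigma_\alpha^2/I_\alpha^2$ holds;*

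*(b) $I_\alpha\le nN^2$, with no premise on $v$.*

**Remark 1** (Reading the original statement)**.** We have made explicit three conventions of the source's proof.

- It takes expectations, although its displayed conclusion omits them.
- It applies the loss bound to individual examples.
- It writes the floor on $M$ as $|m_{d,c}|\ge\xi$, but what it uses in its (32) and (40) is $\langle A_k(\Phi),M\rangle\ge\xi$. This follows from $m_{d,c}\ge\xi$ and can fail when entries of opposite signs cancel.

**Remark 2** (The variance premise)**.** The source's theorem lists $\tilde\sigma_\alpha^2$ as the prompt-sampling variance in the sense of its Lemma 3. By Jensen's inequality over the mini-batch, that premise gives case (a).

The premise does not follow from Assumptions 1–3. In step (4) of the source's variance calculation, the squared norm of a sum of $I_\alpha-1$ identical vectors receives a factor $I_\alpha-1$ instead of $(I_\alpha-1)^2$. Case (b) removes the premise over a wide range. The source's experiments use $I_\alpha=20$ and $nN^2\ge200{,}000$.

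When neither (a) nor (b) applies, we prove (2) but not (3). If the floors are enforced by clipping, as the source's Remark 1 proposes, then (3) is false in general (Proposition 2). We do not decide whether (3) holds outside (a) and (b) for runs that stay in $\Omega$ without clipping.

**Corollary 1** (Convergence complexity of LEAP)**.** *Under the hypotheses of Theorem 1, with neither (a) nor (b) required, $R_T\le\epsilon^2$ whenever*

$$T\ge\frac{8\Delta}{\eta_{\min}\epsilon^2},\quad I_\alpha\ge\frac{8q_\eta\tilde\sigma_\alpha^2}{N^2\epsilon^2},\quad I_M\ge\frac{q_\eta\tilde\sigma_M^2}{\epsilon^2},\quad B\ge\frac{4q_\eta(2\sigma_\alpha^2/N+3\sigma_M^2)}{\epsilon^2}.$$

*Hence $TB=\mathcal O(\epsilon^{-4})$ sampled examples suffice.*

Counting every prompt–example pair gives $\mathcal O(\epsilon^{-6})$ model queries, as it does with the source's parameters.

**Proof skeleton:** Lemma 1 bounds the curvature in each block. Lemmas 2 and 3 bound the errors of the two gradient estimates. Lemma 4 gives descent for a proximal step with an arbitrary error. Adding the two descent inequalities and telescoping proves the theorem. The full argument is in Appendices A.1 and A.2.

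## 5 THE EFFECT OF CLIPPING

This section is not needed for Theorem 1. *Clipped LEAP* starts with $\alpha\ge\beta$ and $M\ge\xi$ entrywise. After each update it raises any entry below its floor back to that floor.

Both updates are then proximal steps, with the convex indicator functions of the floors added to the regularizers. Let $R_T^{\rm clip}$ be the criterion formed from the two corresponding gradient mappings. Clipping can only shorten a step in each coordinate, so $R_T^{\rm clip}\le R_T$ along the same run.

**Proposition 1** (Upper bound)**.** *Under Assumptions 1–3 and the step size conditions of Theorem 1, clipped LEAP satisfies*

$$R_T^{\rm clip}\le\frac{2\Delta}{T\eta_{\min}}+q_\eta\left(\frac{n\tilde\sigma_\alpha^2}{NI_\alpha}+\frac{\tilde\sigma_M^2}{4I_M}+\frac{n\sigma_\alpha^2+3\sigma_M^2}{B}\right).$$

**Proposition 2** (Lower bound)**.** *There is $c>0$ such that, for every sufficiently large $I_\alpha$, some instance satisfying the hypotheses of Proposition 1 has $n=N=2$, $q_\eta=1$, and*

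$$v\ge\frac{c\,\tilde\sigma_\alpha^2}{I_\alpha},\qquad R_T\ge R_T^{\rm clip}\ge\frac{c\,\tilde\sigma_\alpha^2}{I_\alpha},$$

*while the right side of (3) is at most $9\tilde\sigma_\alpha^2/I_\alpha^2$.*

Both proofs are in Appendix A.3.

## 6 CONCLUSION

The convergence of LEAP follows from a covariance identity, a likelihood-ratio bound and one strongly convex model. The argument keeps the original step sizes and complexity, and it covers the shared mini-batch. It also shows that the prompt-sampling term should be stated with $I_\alpha^{-1}$ if it is to cover clipped runs at every sample size.

## REFERENCES

Anonymous. Overcoming missing label vocabulary in black-box discrete prompt learning. Manuscript under double-blind review, n.d.

S. Diao, Z. Huang, R. Xu, X. Li, Y. Lin, X. Zhou, and T. Zhang. Black-box prompt learning for pre-trained language models. *TMLR*, 2023.

D. Driggs, J. Liang, and C.-B. Schönlieb. On biased stochastic gradient estimation. arXiv:1906.01133, 2020 version.

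C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II, 2nd edition. Wiley, 1971.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4), 2013.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19(3), 1948.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

W. Kool, H. van Hoof, and M. Welling. Buy 4 REINFORCE samples, get a baseline for free! *ICLR Workshop*, 2019.

M. Li, W. Lai, and H. Wang. Characterizing oblivious common-reward multi-player bandits: Universal stationarity, coordination traps, and certified global rates. arXiv:2610.29673, 2026.

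Z. Li and J. Li. A simple proximal stochastic gradient method for nonsmooth nonconvex optimization. *NeurIPS*, 2018.

J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

P. Patrinos and A. Bemporad. Proximal Newton methods for convex composite optimization. *IEEE CDC*, 2013.

S. J. Reddi, S. Sra, B. Póczos, and A. J. Smola. Proximal stochastic methods for nonsmooth nonconvex finite-sum optimization. *NeurIPS*, 2016.

R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8, 1992.

Y. Xu and W. Yin. Block stochastic gradient iteration for convex and nonconvex optimization. *SIAM Journal on Optimization*, 25(3), 2015.

H. Zhou, K. Ye, E. Xu, J. Zhu, Y. Yang, S. Gong, and C. Shi. Demystifying group relative policy optimization: Its policy gradient is a U-statistic. arXiv:2603.01162, 2026.

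## A APPENDIX

Write $\kappa=1/(\tau\beta)$. Then $L_\alpha=nNU(1+\tau)\kappa^2$, and on $\Omega$ every entry of $s$ lies in $[0,\kappa]$. The symbol $\mathbb E_t$ conditions on everything before round $t$.

### A.1 LEMMAS

**Lemma 1** (Curvature)**.** *On $\Omega$, second derivatives in unit directions are at most $2L_\alpha/(nN)$ for $f_{\mathcal D}(\cdot,M_t)$ and at most $L_M$ for $f_{\mathcal D}(\alpha,\cdot)$. Moreover, $\|\nabla_M\ell_k\|\le1/\xi$.*

*Proof.* Let primes denote derivatives in $\alpha$ along a unit matrix $V$, and put $Z=W'-\mathbb EW'$. Using the independence of the tokens for the first bound,

$$\mathbb EZ^2=\sum_i\operatorname{Var}\left(\frac{V_{i,j_i}}{\tau\alpha_{i,j_i}}\right)\le\kappa^2,\qquad |W''|=\sum_i\frac{V_{i,j_i}^2}{\tau\alpha_{i,j_i}^2}\le\tau\kappa^2.$$

By (1), $P'=PZ$. Hence $P''=P\,(Z^2+W''-c)$ with $c$ independent of $\Phi$. Since $\sum_\Phi P''=0$,

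$$f_{\mathcal D}''=\sum_\Phi(\ell_{\mathcal D}-f_{\mathcal D})P''=\mathbb E\left[(\ell_{\mathcal D}-f_{\mathcal D})(Z^2+W'')\right]\le2U(1+\tau)\kappa^2=\frac{2L_\alpha}{nN}.$$

For the other block, $\nabla_M\ell_k=-A_k/\langle A_k,M\rangle$ has norm at most $1/\xi$. The second derivative of $\ell_k$ along a unit matrix $V$ is $\langle\nabla_M\ell_k,V\rangle^2\le1/\xi^2$. Now average over $k$ and $\Phi$. □

**Lemma 2** (The estimate for $\alpha$)**.** *Given the past and $\mathcal B$, the mean of $\hat\nabla_t$ is $\nabla_\alpha f_{\mathcal B}(\alpha_t,M_t)$. Also, $\|\hat\nabla_t\|_1\le2nU\kappa$ and $v\le\tilde\sigma_\alpha^2/(NI_\alpha)$.*

*Proof.* Put $I=I_\alpha$ and $\ell=\ell_{\mathcal B}(\cdot,M_t)$. By (1), the gradient $\nabla_\alpha f_{\mathcal B}$ is $\operatorname{Cov}(\ell,s)$, and $\hat\nabla_t$ is the sample covariance:

$$\hat\nabla_t=\binom I2^{-1}\sum_{a<b}h_{ab},\qquad h_{ab}=\tfrac12\left(\ell(\Phi^a)-\ell(\Phi^b)\right)\left(s(\Phi^a)-s(\Phi^b)\right).$$

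Each $h_{ab}$ has mean $\operatorname{Cov}(\ell,s)$. Each of its rows has at most two nonzero entries, each of absolute value at most $U\kappa$. This proves the first two claims.

Expand the variance of one row as an average of covariances between pairs. Disjoint pairs are independent and contribute zero. Overlapping pairs contribute at most $2U^2\kappa^2$, by Cauchy–Schwarz. Each pair overlaps $2I-3$ pairs, including itself, so

$$v\le\frac{2I-3}{\binom I2}\,2U^2\kappa^2\le\frac{8U^2\kappa^2}{I}=\frac{\tilde\sigma_\alpha^2}{NI}.\qquad\square$$

**Lemma 3** (The estimate for $M$)**.**

$$\mathbb E_t\|\tilde\nabla_t-\nabla_Mf_{\mathcal D}(\alpha_{t+1},M_t)\|^2\le\frac{\tilde\sigma_M^2}{4I_M}+\frac{3\sigma_M^2}{B}.$$

*Proof.* Let $\varepsilon(\Phi)=\nabla_M(\ell_{\mathcal B}-\ell_{\mathcal D})(\Phi,M_t)$. Condition also on $\mathcal B$ and $\alpha_{t+1}$. Then $\tilde\nabla_t$ averages $I_M$ independent matrices of norm at most $1/\xi$, so its variance is at most $1/(\xi^2I_M)=\tilde\sigma_M^2/(4I_M)$. By Jensen's inequality, its squared bias is at most

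$$\sum_\Phi P_{\alpha_{t+1}}(\Phi)\,\|\varepsilon(\Phi)\|^2.\tag{4}$$

The weights in (4) depend on $\mathcal B$, but one step changes them by a bounded factor. By (1), the entries of $\nabla_\alpha\log P_\alpha$ lie in $[-\kappa,\kappa]$ on $\Omega$. Lemma 2 therefore gives

$$\log\frac{P_{\alpha_{t+1}}(\Phi)}{P_{\alpha_t}(\Phi)}\le\kappa\|\alpha_{t+1}-\alpha_t\|_1\le2nU\kappa^2\eta_\alpha\le\frac2{N(1+\tau)}\le1.$$

Thus $P_{\alpha_{t+1}}\le3P_{\alpha_t}$, and the right side does not depend on $\mathcal B$.

Finally, fix $\Phi=(j_1,\dots,j_n)$ and let every $\alpha_{i,j_i}\to\infty$ in Assumption 1. The distribution $P_\alpha$ concentrates on $\Phi$, so $\nabla_M\ell_k(\Phi,M_t)$ has variance at most $\sigma_M^2$ over $k$. Hence $\mathbb E_t\|\varepsilon(\Phi)\|^2\le\sigma_M^2/B$, and (4) has expectation at most $3\sigma_M^2/B$. □

**Lemma 4** (Inexact proximal step)**.** *Let $\rho$ be proper, closed and convex, with $\rho(x)<\infty$. For any error $\zeta$, set*

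$$x^+=\operatorname{prox}_{\eta\rho}[x-\eta(\nabla\psi(x)+\zeta)],\qquad\bar x=\operatorname{prox}_{\eta\rho}[x-\eta\nabla\psi(x)].$$

*If the second derivatives of $\psi$ in unit directions are at most $1/\eta$ on the segment $[x,x^+]$, then*

$$(\psi+\rho)(x^+)\le(\psi+\rho)(x)-\frac{\|x-\bar x\|^2}{2\eta}+\frac\eta2\|\zeta\|^2.$$

*Proof.* The model

$$Q(y)=\psi(x)+\langle\nabla\psi(x),y-x\rangle+\frac{\|y-x\|^2}{2\eta}+\rho(y)$$

is $1/\eta$-strongly convex, and $Q(x)=(\psi+\rho)(x)$. Any $1/\eta$-strongly convex function exceeds its minimum by at least $1/(2\eta)$ times the squared distance to its minimizer. Therefore

$$\begin{aligned}
(\psi+\rho)(x^+)\overset{(\mathrm i)}{\le} Q(x^+)&\overset{(\mathrm{ii})}{\le}Q(\bar x)+\langle\zeta,\bar x-x^+\rangle-\frac{\|\bar x-x^+\|^2}{2\eta}\\
&\overset{(\mathrm{iii})}{\le}Q(x)-\frac{\|x-\bar x\|^2}{2\eta}+\frac\eta2\|\zeta\|^2.
\end{aligned}$$

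Note:

- (i) is Taylor's formula.
- (ii) holds because $x^+$ minimizes $Q+\langle\zeta,\cdot\rangle$.
- (iii) holds because $\bar x$ minimizes $Q$, and $\langle\zeta,u\rangle-\|u\|^2/(2\eta)\le\eta\|\zeta\|^2/2$ for every $u$. □

### A.2 CONVERGENCE OF LEAP

*Proof of Theorem 1.* Write $\nabla_t=\nabla_\alpha f_{\mathcal D}(\alpha_t,M_t)$. Lemma 2 gives the stated bound on $v$ and $\mathbb E_t\hat\nabla_t=\nabla_t$. By Assumption 1 and the law of total variance, applied to each row,

$$\mathbb E_t\|\hat\nabla_t-\nabla_t\|^2\le n\left(v+\frac{\sigma_\alpha^2}B\right).\tag{5}$$

Taylor's formula and Lemma 1, with $\eta_\alpha L_\alpha<1$ and $nN\ge2$, now give

$$\begin{aligned}
\mathbb E_tF(\alpha_{t+1},M_t)-F(\alpha_t,M_t)&\le-\eta_\alpha\|\nabla_t\|^2+\frac{\eta_\alpha}{nN}\mathbb E_t\|\hat\nabla_t\|^2\\
&\le-\frac{\eta_\alpha}2\|\nabla_t\|^2+\frac{\eta_\alpha}N\left(v+\frac{\sigma_\alpha^2}B\right).
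\end{aligned}\tag{6}$$

By Lemma 1 and $\eta_ML_M<1$, Lemma 4 applies to $\psi=f_{\mathcal D}(\alpha_{t+1},\cdot)$ and $\rho=r$. Together with Lemma 3, it gives

$$\mathbb E_t\left[F(\alpha_{t+1},M_{t+1})-F(\alpha_{t+1},M_t)\right]\le-\frac{\eta_M}2\mathbb E_t\|g_t\|^2+\frac{\eta_M}2\left(\frac{\tilde\sigma_M^2}{4I_M}+\frac{3\sigma_M^2}B\right).\tag{7}$$

Add (6) and (7), take expectations, and sum over $t<T$. The left side telescopes to at least $-\Delta$. Rearranging and dividing by $T\eta_{\min}/2$ proves (2).

Comparing term by term, (2) implies (3) whenever $v\le nN\tilde\sigma_\alpha^2/I_\alpha^2$. This is immediate in case (a). In case (b), it follows from $v\le\tilde\sigma_\alpha^2/(NI_\alpha)$ and $I_\alpha\le nN^2$. □

*Proof of Corollary 1.* Substitute $v\le\tilde\sigma_\alpha^2/(NI_\alpha)$ in (2). Each of the four terms is then at most $\epsilon^2/4$. □

### A.3 BOUNDS FOR CLIPPED LEAP

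*Proof of Proposition 1.* The iterates lie in $\Omega$, and clipping does not increase $\|\alpha_{t+1}-\alpha_t\|_1$. Lemmas 1–3 and (5) therefore still hold. Apply Lemma 4 to both blocks, including the indicator of the floor in $\rho$. This gives (6) and (7) for the clipped gradient mappings, with the noise term of (6) replaced by $\frac{\eta_\alpha}{2}n(v+\sigma_\alpha^2/B)$. Sum as before. □

*Proof of Proposition 2.* We build an instance in which one coordinate drifts toward its floor and sampling noise repeatedly pushes it away.

**The instance.** Fix a large $I=I_\alpha$ and put $\delta=I^{-1/2}$. Use a single example, so that $\sigma_\alpha=\sigma_M=0$, and take

$$n=N=U=2,\quad D=3,\quad C=B=I_M=\tau=\lambda=1,\quad \xi=\tfrac12,\quad T=I^2,\quad\eta_\alpha=\eta_M=\frac{\beta^2}{20}.$$

Since $L_\alpha=16/\beta^2$, the step sizes are admissible for small $\beta$. Start with $\alpha_{1,1}=\beta$, all other entries of $\alpha$ equal to $1$, and $M_0=(1,5,1)^\top$. Let $\gamma_{1,2}=\log\beta$, and let the other offsets be zero.

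Let $X$ and $Y$ be the indicators of $j_1=1$ and $j_2=1$. Choose the model output $(\frac12,w,\frac12-w)$, with $w=w(\Phi)\in(0,\frac12)$ determined by

$$\ell(\Phi,M_0)=-\log(1+4w)=\delta X+\tfrac12Y-1.$$

We have $F(\alpha_0,M_0)\le7$ and $F\ge\|M\|_1-\log(\|M\|_1/2)\ge1+\log2$, with equality at $M=(1,0,0)^\top$. So Assumption 2 holds with $\Delta=7$. Since $\tilde\sigma_\alpha^2=64/\beta^2$, the right side of (3) equals $536/(\beta^2I^2)+64$. This is at most $9\tilde\sigma_\alpha^2/I^2$ for small $\beta$.

**Reduction to one coordinate.** Let $\beta\to0$ with $I$ fixed. Every coordinate other than $\alpha_{1,1}$ moves by $\mathcal O(T\beta^2)$ in total, so Assumption 3 holds for small $\beta$. There are finitely many sample paths. By continuity, their probabilities and the values of $z_t=(\alpha_t)_{1,1}/\beta$ converge to those of the chain

$$z_0=1,\qquad z_{t+1}=\max\{1,\ z_t-u_t/20\},\qquad u_t=\hat c_t/z_t.$$

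Here $\hat c_t$ is the sample covariance of $\ell(\cdot,M_0)$ and $X$ over $I$ draws. In each draw, $X$ and $Y$ are independent Bernoulli variables with means $z_t/(1+z_t)$ and $1/2$.

The pair terms of $\hat c_t$ have absolute value at most $1/2$, so the count in Lemma 2 bounds its conditional variance by $\delta^2$. Hence

$$|u_t|\le1,\qquad\mathbb E_tu_t=\frac\delta{(1+z_t)^2},\qquad\mathbb E_tu_t^2\le\frac{2\delta^2}{z_t^2}.$$

Put $y_t=z_t-1$. After multiplication by $\beta$, the $(1,1)$ entry of the clipped gradient mapping for $\alpha$ converges to

$$G_t=\min\left\{\frac{\delta}{(1+z_t)^2},\ 20y_t\right\}.$$

**The chain stays near the floor.** Taylor's formula gives

$$y_{t+1}^4\le(y_t-u_t/20)^4\le y_t^4-\tfrac15y_t^3u_t+z_t^2u_t^2.$$

Since $y^3/(2+y)^2\ge1/9$ for $y\ge1$,

$$\mathbb E_ty_{t+1}^4\le y_t^4-\frac\delta{45}\mathbf 1[z_t\ge2]+2\delta^2.$$

Summing from $y_0=0$ yields $\sum_{t<T}\Pr(z_t\ge2)\le90\delta T$.

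**Noise lifts it off the floor.** Suppose $z_t\in[1,2]$. Up to an error with mean absolute value $\mathcal O(1/I)$, the variable $\hat c_t$ is an average of $I$ independent copies of $(\ell-\mathbb E\ell)(X-\mathbb EX)$. These copies are bounded by $1$ and have mean in $[0,\delta/4]$. As $I\to\infty$, their variance tends uniformly to $z_t/(16(1+z_t)^2)\ge1/72$.

We use the Berry–Esseen theorem (Feller, 1971, §XVI.5). For $I$ independent identically distributed variables with variance $\sigma^2>0$ and third absolute central moment $m_3$, the distribution function of the standardized sum is uniformly within $3m_3/(\sigma^3\sqrt I)$ of the standard normal one. Consequently there is an absolute constant $c_0>0$ such that, for all large $I$,

$$\Pr(\hat c_t\le-\delta\mid z_t)\ge c_0\qquad\text{whenever }z_t\in[1,2].\tag{8}$$

On this event, $20y_{t+1}\ge\delta/2$ and $z_{t+1}\le3$, so $G_{t+1}\ge\delta/16$. Therefore

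$$\liminf_{\beta\to0}\beta^2R_T^{\rm clip}\ge\frac1T\sum_{t<T}\mathbb EG_t^2\ge c_0\left(1-90\delta-\frac1T\right)\frac{\delta^2}{256}\ge\frac{c_0}{512\,I}$$

for large $I$. Since $\hat c_0$ has nonnegative mean, (8) at $t=0$ also gives $\liminf_{\beta\to0}\beta^2v\ge c_0/I$. This variance bound concerns the first round and so does not depend on clipping. Taking $\beta$ small enough and recalling that $\tilde\sigma_\alpha^2=64/\beta^2$ completes the proof. □
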